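\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{A Nearly Sharp Memory--Regret Law for Adaptive Rejection of Unknown-Exosystem Disturbances in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experience replay speeds up a disturbance observer by storing past data. This paper determines, up to logarithmic factors, how much can be gained from a given amount of storage. The plant is a known, fully actuated, discrete-time nonlinear system with $n$ measured states and white Gaussian process noise of known variance $\sigma^2$. The disturbance has entries bounded by $B\ge\sigma$ and is generated by an unknown exosystem of order $d\geq 2$ with eigenvalues on the unit circle. Consider all controllers that carry $m$ bits from one sample to the next, where $m$ exceeds $nd$ by a polylogarithmic factor. We prove that their minimax tracking regret over $T\geq d$ steps is $nd\,(B^2+\sigma^2\sqrt{T/m})$ up to logarithmic factors. For fixed $n,d,B,\sigma$, and again up to logarithms, a fixed number of registers of logarithmic word length therefore forces regret $\sqrt T$, and polylogarithmic regret requires memory proportional to $T$. The rate is attained by an observer with a multiresolution history stack. It needs no rank condition, excitation or frequency separation, but it is not computationally efficient. The same dependence on $d$, $T$ and $m$ holds for output feedback under measurement noise, for stable linear plants with bounded inputs that are right invertible on the unit circle.
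\end{abstract}

\section{Introduction}
Rotating machines, waves and power converters produce persistent disturbances whose frequencies are rarely known in advance. Such a disturbance is modeled as the output of a linear exosystem with unknown dynamics. The controller has to learn the exosystem while it operates, and tracking error accumulates until it has done so.

For a known exosystem, the internal model principle solves the problem \cite{FW}. Adaptive versions handle unknown frequencies \cite{BD,SIM}, and recent observers converge without persistent excitation \cite{HH}. Li, Vahidi-Moghaddam, Modares and Sun \cite{LVMS} brought experience replay, also called concurrent learning \cite{CJ}, to this problem. Their observer keeps windowed integrals of past data in a history stack and converges exponentially under a rank condition on the stack. They argue that stored experience reduces the interaction needed to learn the disturbance, and they leave noise and output feedback for future work. Li and Weiss \cite{LW} recently treated noisy linear plants with a consistent Fourier identifier whose number of accumulators grows without bound. They note that capping the storage costs noise averaging and frequency resolution. These works analyze particular algorithms. They do not say whether a large memory is necessary, or whether a better recursive law could do as well without one.

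Other fields have studied parts of this question. When the whole record is stored, a signal that obeys an unknown linear recurrence can be recovered at a nearly parametric rate \cite{HJNO,Ost}. When long coherent integration is too costly, searches for weak periodic sources add up the power in short blocks and refine the candidates in stages \cite{BC}. Lower bounds for all bounded-memory algorithms are known for finding a biased coordinate \cite{Sha}, a correlated pair \cite{DS} or a planted structure \cite{GHPS} in independent identically distributed samples, and for prediction with expert advice \cite{SWXZ}. Shamir's hide-and-seek problem \cite{Sha} is the closest, since a blockwise Fourier transform turns one scalar sinusoid into a hidden biased coordinate. To our knowledge, matching bounds in terms of memory have not been obtained for disturbance rejection.

This paper gives such bounds. For a known, fully actuated, discrete-time nonlinear plant in white Gaussian noise (Assumptions~\ref{a1} and~\ref{a2}), let $\Reg(m)$ be the least worst-case regret of a controller with $m$ bits of memory, and let $L=\log(2nTB/\sigma)$. Theorem~\ref{t3} shows that
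\begin{equation}\label{law}
c\,nd\Big(B^2+\frac{\sigma^2}{L}\sqrt{\frac Tm}\Big)\le \Reg(m)\le C\,ndL^5\Big(B^2+\sigma^2\sqrt{\frac Tm}\Big)
\qquad\text{for } m\ge CndL^4 .
\end{equation}
The lower bound allows arbitrary computation and arbitrary use of the memory. Its proof compares the disturbed data with a reference process that is exactly white after averaging over the amplitudes, and it applies the memory constraint at every dyadic time scale. This gives the correct dependence on $n$. For the upper bound, we design a rule that decides which experiences to keep. It stores recent data at all frequencies and older data only in narrow bands where energy has been detected. The resulting observer enumerates a large set of models, so (\ref{law}) concerns storage and not running time. Theorem~\ref{t4} carries the result over to stable linear plants with noisy output measurements.

Notations: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest absolute entry. Logarithms are natural. $\KL$, $\TV$ and $\MI$ denote relative entropy, total variation distance and mutual information. For laws on a finite set, $P\varphi$ is the mean of $\varphi$ under $P$, and $H(P,Q)=\|\sqrt P-\sqrt Q\|$, so that $H^2\le\KL$. Distances between frequencies are taken modulo $2\pi$. The constants $c,C>0$ are absolute unless stated otherwise and may change from line to line.

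\section{A prediction form for disturbance rejection with bounded memory}
This section states the control problem and reduces it to prediction of the disturbance. Consider the system
\begin{equation}\label{plant}
x_t=f(x_{t-1})+g(x_{t-1})u_t+w_t+\sigma\xi_t,\qquad t=1,\dots,T,
\end{equation}
where $x_t\in\R^n$ is measured, $x_0$ is given, and the $\xi_t$ are independent standard Gaussian vectors. The disturbance is generated by
\begin{equation}\label{exo}
\varepsilon_t=S\varepsilon_{t-1},\qquad w_t=D\varepsilon_t,\qquad \varepsilon_t\in\R^d .
\end{equation}
The tracking error is $e_t=x_t-x^{\rm ref}_t$, where the reference $x^{\rm ref}$ is known.

\begin{assump}\label{a1}
The maps $f$ and $g$ are known and measurable, and $g(x)$ has full row rank for every $x$.
\end{assump}

\begin{assump}\label{a2}
$S$, $D$ and $\varepsilon_0$ are unknown, the eigenvalues of $S$ lie on the unit circle, and $\|w_t\|_\infty\le B$ for all $t\ge0$. The numbers $d,T,B,\sigma$ are known, with $2\le d\le T$ and $B\ge\sigma>0$.
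\end{assump}

Let $\mathcal W$ be the set of these disturbances, and put $\Lambda=2nTB/\sigma\geq4$ and $L=\log\Lambda$. Boundedness excludes polynomial terms, so each $w\in\mathcal W$ has the form
\begin{equation}\label{tones}
w_t=\sum_{l} a_le^{\ii\omega_lt},\qquad \|a_l\|_\infty\le B,
\end{equation}
with at most $d$ distinct frequencies. The bound on $a_l$ holds because $a_l$ is the time average of $w_te^{-\ii\omega_lt}$. Formula (\ref{tones}) extends $w$ to $\Z$, and the extension is bounded by $B$ by almost periodicity.

An \emph{$m$-bit controller} is a sequence of measurable maps $(u_t,s_t)=\mathcal C_t(s_{t-1},x_{t-1})$, where $s_0$ is fixed and $s_t$ takes at most $2^m$ values. The maps may depend on all known quantities and on an independent random seed. A controller that knows $w$ achieves the optimal cost $n\sigma^2T$. Accordingly, define
\[
\Reg(m)=\inf_{m\text{-bit controllers}}\ \sup_{w\in\mathcal W}\Big(\E\sum_{t=1}^T\|e_t\|^2-n\sigma^2T\Big).
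\]
An \emph{$m$-bit observer} reads $y_t=w_t+\sigma\xi_t$ and, with the same conventions, has the form $\hat w_t=O_t(s_{t-1})$, $s_t=F_t(s_{t-1},y_t)$. Define
\[
\Loss(m)=\inf_{m\text{-bit observers}}\ \sup_{w\in\mathcal W}\ \E\sum_{t=1}^T\|w_t-\hat w_t\|^2 .
\]
Our lower bounds on $\Loss(m)$ use priors on $w$ that do not depend on the observer. In their proofs we therefore fix the seed.

\begin{lem}\label{l1}
$\Loss(m)\ge ndB^2$ for every $m$. If $m\le nd/4$, then $\Loss(m)\ge nB^2T/4$.
\end{lem}

\begin{IEEEproof}
Let $w$ have period $d$, with the $nd$ entries of one period independent and uniform on $\{-B,B\}$. A cyclic shift $S$ generates it. In the first period $\hat w_t$ is independent of $w_t$, which proves the first claim.

Fix any complete period. Let $s$ be the memory at its start, and let $w_{<t}$ be the values within it before time $t$. The noise in this period is independent of $(s,w)$. Hence the mean square error in entry $(t,i)$ is at least $B^2(1-\E\mu_{t,i}^2)$, where $\mu_{t,i}=\E[w_{t,i}/B\mid s,w_{<t}]$. Pinsker's inequality and the independence of the entries give
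\[
\sum_{t,i}\E\mu_{t,i}^2\le2\sum_{t,i}\MI(w_{t,i};s\mid w_{<t})\le 2\,\MI(w;s)\le 2m\log2\le nd/2 .
\]
Each complete period thus costs at least $ndB^2/2$, and there are at least $T/(2d)$ of them.
\end{IEEEproof}

A controller might use the plant state as additional memory. The next lemma shows that this is worth at most $CnL$ bits.

\begin{lem}\label{l2}
Under Assumptions~\ref{a1} and~\ref{a2}, there is an absolute constant $C_0$ such that
\[
\tfrac14\Loss(m+C_0nL)\le\Reg(m)\le\Loss(m).
\]
\end{lem}

\begin{IEEEproof}
Given an observer, apply
\begin{equation}\label{ctrl}
u_t=g^+(x_{t-1})\big(x_t^{\rm ref}-f(x_{t-1})-\hat w_t\big),\qquad g^+=g^\top(gg^\top)^{-1}.
\end{equation}
Then $e_t=w_t-\hat w_t+\sigma\xi_t$, so the regret equals the loss of the observer. On reading $x_t$, the controller recovers $y_t=e_t+O_t(s_{t-1})$ from the observer's memory alone. This proves the upper bound.

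Conversely, fix a controller and a disturbance $w$ for which its regret $\mathcal R$ is finite. Put $v_t=f(x_{t-1})+g(x_{t-1})u_t-x_t^{\rm ref}$. Then $e_t=v_t+w_t+\sigma\xi_t$ and $\mathcal R=\E\sum_t\|v_t+w_t\|^2$. Let $[v_t]$ be $v_t$ rounded to the grid of mesh $\eta=\sigma\Lambda^{-3}$.

Build an observer that holds the controller's memory and $[v_t]$. It outputs $-[v_t]$ clipped to $[-B,B]^n$, and it feeds the simulated error $[v_t]+y_t$ to the controller. If ever $\|v_t\|_\infty>B+2B\sqrt{nT}$, it stops and outputs zero from then on. It needs at most $m+C_0nL$ bits.

Regard the loss $\ell$ of this observer as a function of the error sequence fed to the controller, continuing the simulation after a stop for the analysis only. Then
\[
\ell\le4nTB^2\qquad\text{and}\qquad \ell\le2\sum_t\|v_t+w_t\|^2+2nT\eta^2 .
\]
The second bound also holds if the observer stops, because the sum then exceeds $4nTB^2$. Given the same past, the true and simulated errors are Gaussian with covariance $\sigma^2I$ and means at distance at most $\sqrt n\,\eta$. The chain rule for $\KL$ and Pinsker's inequality bound the total variation distance between the two error sequences by $\sqrt{nT}\eta/(2\sigma)$. The observer's expected loss is therefore at most $2\mathcal R+\sigma^2$. Hence $\Loss(m+C_0nL)\le2\Reg(m)+\sigma^2$. By Lemma~\ref{l1}, $\sigma^2$ is at most half of the left side.
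\end{IEEEproof}

\begin{remark}\label{r1}
If $d\ge n$, the lower bounds of this paper remain valid when $D$ is a known matrix of rank $n$, such as $D=I$ in the first example of \cite{LVMS}. Indeed, every $w\in\mathcal W$ has a realization with orthogonal $S$. Perturbing and slightly rescaling its output matrix gives a nearby element of $\mathcal W$ whose output matrix has rank $n$, and a change of basis turns that matrix into $D$. The expected loss of a clipped observer is continuous in $w$, so its supremum is unchanged.
\end{remark}

\section{A lower bound for all disturbance observers with bounded memory}
In this section and the next, signals are scaled so that $\sigma=1$. We show that a sinusoid of power $\rho$ and unknown frequency leaves almost no trace in an $m$-bit memory for about $1/(m\rho^2)$ steps. Three known Gaussian inequalities are needed.

\begin{lem}\label{l3}
Let $M$ be a random variable with finitely many values.

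(a) (Strong data processing \cite{EC,BGL}.) If $X$ and $Z$ are jointly Gaussian vectors whose canonical correlations are at most $\kappa$, and $M-X-Z$ is a Markov chain, then $\MI(M;Z)\le\kappa^2\,\MI(M;X)$.

(b) (Entropic Brascamp--Lieb inequality \cite{CC,Leh}.) If $X$ is a standard Gaussian vector, the $\Pi_i$ are orthogonal projections, $\lambda_i\ge0$ and $\sum_i\lambda_i\Pi_i\preceq I$, then $\sum_i\lambda_i\,\MI(M;\Pi_iX)\le \MI(M;X)$.

(c) (Transportation inequality \cite{Tal}.) Every law $\nu$ has a coupling $(A,A')$ with $\gamma=\mathcal N(0,\rho I)$ such that $\E\|A-A'\|^2\le2\rho\,\KL(\nu\|\gamma)$.
\end{lem}

Part (b) is usually stated for $\sum_i\lambda_i\Pi_i=I$. Adding weighted rank-one projections reduces our form to that one.

For laws on a finite set, define
\[
\Delta(P\|Q)=\max_{0\le\varphi\le1}\big(P\varphi-\log Qe^{\varphi}\big)\ge0 .
\]
This is the Donsker--Varadhan formula restricted to bounded functions, a member of the family studied in \cite{BDKPR}. Hellinger distance has a chain rule only up to a constant factor, as in \cite{Jay}. We will iterate over about $\log T$ scales, so we need the leading constants in (a) and (c) below to equal one.

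\begin{lem}\label{l4}
(a) For Markov kernels $K$ and $K'$,
\[
\Delta(PK\|QK')\le\Delta(P\|Q)+\sum_sP(s)\,\Delta(K_s\|K'_s).
\]

(b) $\TV(P,Q)^2\le2\Delta(P\|Q)$.

(c) $\sqrt{\Delta(P\|Q)}\le\sqrt{\Delta(P'\|Q')}+C\big(H(P,P')+H(Q,Q')\big)$.
\end{lem}

\begin{IEEEproof}
(a) If $0\le\varphi\le1$, then $\chi(s)=\log K'_se^\varphi$ also lies in $[0,1]$. Moreover, $K_s\varphi\le\chi(s)+\Delta(K_s\|K'_s)$. Average this under $P$, and use $P\chi\le\log Qe^\chi+\Delta(P\|Q)$ and $Qe^\chi=QK'e^\varphi$.

(b) Let $P(U)-Q(U)=\lambda=\TV(P,Q)$, and take $\varphi=\lambda1_U$. Hoeffding's lemma gives $\Delta(P\|Q)\ge\lambda^2-\lambda^2/8$.

(c) Write $\Delta=\Delta(P\|Q)$, let $\varphi$ attain the maximum, and put $\bar\varphi=\varphi-Q\varphi$. On $[0,1]$, the function $\lambda\mapsto \lambda P\varphi-\log Qe^{\lambda\varphi}$ vanishes at $0$ and is maximal at $1$. Its second derivative is minus the variance of $\varphi$ under a tilted law that dominates $Q/e$. Hence $Q\bar\varphi^2\le2e\Delta$. Using $\bar\varphi^2$ as a test function then gives
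\[
P\bar\varphi^2\le\Delta+\log Qe^{\bar\varphi^2}\le\Delta+(e-1)Q\bar\varphi^2\le C\Delta .
\]
For any function $\chi$, the Cauchy--Schwarz inequality gives
\[
|P\chi-P'\chi|\le H(P,P')\big(2\sqrt{P\chi^2}+\|\chi\|_\infty H(P,P')\big).
\]
Apply this to $(P,P')$ with $\chi=\bar\varphi$. Apply it also to $(Q,Q')$ with $\chi=e^\varphi-e^{Q\varphi}$, for which $|\chi|\le e|\bar\varphi|$. Since $Qe^\varphi\geq1$ and $Q'e^\varphi\geq1$, taking logarithms does not increase their difference. With $\eta=H(P,P')+H(Q,Q')$, we obtain $\Delta\le\Delta(P'\|Q')+C\eta\sqrt\Delta+C\eta^2$. Solving for $\sqrt\Delta$ proves (c).
\end{IEEEproof}

Let $0<\rho\le1/16$, and let $N_*$ be the power of two with $1/4<N_*\rho\le1/2$. A \emph{random tone} is a pair $\theta=(\omega,A)$ with independent components. The frequency $\omega$ is uniform on $\Omega=\{2\pi b/N_*:\ b\in\Z,\ 0<b<N_*/2\}$, and $A\in\R^{n\times2}$ has independent $\mathcal N(0,\rho)$ entries. Its signal is $A(\cos\omega t,\sin\omega t)^\top$. Note that $|\Omega|\ge N_*/4$.

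\begin{lem}\label{l5}
Fix a deterministic $m$-bit observer and a multiple $t$ of $N_*$. Let $Q_t^\theta$ be the law of $s_t$ when the input is the tone $\theta$ plus standard white Gaussian noise. Let $P_t$ be its law when the input is white Gaussian noise of variance $1+\rho$. Then
\[
\E_\theta\,\Delta(P_t\|Q_t^\theta)\le C\,t\,m\rho^2\log^2N_* .
\]
\end{lem}

\begin{IEEEproof}
\emph{Step 1: a reference process.} Let $V$ be a time interval whose length $N\le N_*$ is a power of two. Let $Y\in\R^{n\times N}$ be the input on $V$, and let $\Phi\in\R^{N\times2}$ have rows $(\cos\omega t',\sin\omega t')$, $t'\in V$. Thus $\|\Phi\|^2\le N$. Given $\theta$, the true input has mean $A\Phi^\top$ and independent rows of covariance $I$. The \emph{reference input} is Gaussian with the same mean and independent rows of covariance
\[
\Sigma=(1+\rho)I-\rho\Phi\Phi^\top\succeq\tfrac12I .
\]
It has three properties. It equals the true input when $N=1$. Its restriction to a subinterval is the reference input of that subinterval. Finally, after averaging over $A$ it is white with variance $1+\rho$, for every $\omega$.

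Start the observer on $V$ in state $s$. Denote the laws of its final state under the true, reference and white inputs by $Q_V^{s,\theta}$, $R_V^{s,\theta}$ and $P_V^s$. Put
\[
\Delta_N=\sup_{|V|=N,\ s}\E_\theta\,\Delta(R_V^{s,\theta}\|Q_V^{s,\theta}),\qquad\text{so that }\Delta_1=0 .
\]

\emph{Step 2: information about one frequency.} Let $M$ be the final state under the reference input, and let $\Pi$ be the orthogonal projection onto the column space of $\Phi$. We claim that
\begin{equation}\label{info}
\MI(M;Y\Pi\mid\omega)\le20m/N,\qquad \MI(M;A\mid\omega)\le20m\rho .
\end{equation}
The eigenvalues of $\Phi^\top\Phi$ are $\frac12\big(N\pm|\sum_{t'\in V}e^{2\ii\omega t'}|\big)$, and the sum has modulus at most $1/\sin\omega$. Hence $\Pi\preceq\frac4N\Phi\Phi^\top$ whenever $\sin\omega\ge2/N$. The other frequencies lie within $\pi/N$ of $0$ or $\pi$ and have probability at most $4/N$. The sum of $\Phi\Phi^\top$ over all $N_*$ multiples of $2\pi/N_*$ is $N_*I$, so $\E_\omega\Phi\Phi^\top\preceq4I$. Altogether, $\E_\omega\Pi\preceq(20/N)I$.

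The law of $(M,Y)$ does not depend on $\omega$, the matrix $Y$ is white, and $\MI(M;Y)\le m$. Lemma~\ref{l3}(b) now gives the first bound. Given $\omega$, the matrix $Y(I-\Pi)$ is independent of $(Y\Pi,A)$, so $M-Y\Pi-A$ is a Markov chain. The squared canonical correlations of $Y$ and $A$ are at most $\rho\|\Phi\|^2/(1+\rho)\le N\rho$. Lemma~\ref{l3}(a) gives the second bound.

\emph{Step 3: separating two halves.} Let $V$ have length $2N\le N_*$. Denote its halves by $V_1,V_2$ and the corresponding quantities by $Y_i,\Phi_i,\Pi_i$. Use the reference input, and let $M$ be the state at the end of $V_1$. Let $\tilde R^{s,\theta}$ be the law of the final state when $Y_1$ and $Y_2$ are instead drawn independently, given $\theta$, from their reference laws. By data processing,
\[
\E_\theta H^2(R_V^{s,\theta},\tilde R^{s,\theta})\le\MI(M;Y_2\mid\theta).
\]
Given $\theta$, corresponding rows of $Y_1$ and $Y_2$ have cross-covariance $-\rho\Phi_1\Phi_2^\top$. The canonical correlations are therefore at most $2N\rho$, and $M-Y_1\Pi_1-Y_2$ is a Markov chain. By the Markov chain of Step 2,
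\[
\MI(M;Y_1\Pi_1\mid\theta)=\MI(M;Y_1\Pi_1\mid\omega)-\MI(M;A\mid\omega)\le20m/N .
\]
Lemma~\ref{l3}(a) yields
\begin{equation}\label{split}
\E_\theta H^2(R_V^{s,\theta},\tilde R^{s,\theta})\le80Nm\rho^2 .
\end{equation}

\emph{Step 4: the recursion.} Put $h(s',\omega,A)=\Delta(R_{V_2}^{s',\theta}\|Q_{V_2}^{s',\theta})^{1/2}$. By Lemma~\ref{l4}(a),
\begin{equation}\label{chain}
\E_\theta\,\Delta(\tilde R^{s,\theta}\|Q_V^{s,\theta})\le\Delta_N+\E\,h(M,\omega,A)^2 .
\end{equation}
The last term is not yet bounded by $\Delta_N$, because $M$ and $A$ are dependent. Changing $A$ to $A'$ changes the true and the reference input on $V_2$ by at most $N\|A-A'\|_F^2$ in relative entropy. By Lemma~\ref{l4}(c), $h$ is therefore $C\sqrt N$-Lipschitz in $A$.

For each value of $(M,\omega)$, use Lemma~\ref{l3}(c) to couple the conditional law of $A$ with a matrix $A'$ drawn from the prior. By (\ref{info}),
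\[
\E\|A-A'\|_F^2\le2\rho\,\MI(M;A\mid\omega)\le40m\rho^2 .
\]
The variables $M$, $\omega$ and $A'$ are mutually independent, because the law of $M$ does not depend on $\omega$. Hence $\E\,h(M,\omega,A')^2\le\Delta_N$, and
\[
\big(\E\,h(M,\omega,A)^2\big)^{1/2}\le\sqrt{\Delta_N}+C\rho\sqrt{Nm}.
\]
Combining this with (\ref{split}), (\ref{chain}), Lemma~\ref{l4}(c) and Minkowski's inequality gives
\[
\sqrt{\Delta_{2N}}\le\sqrt{2\Delta_N}+C\rho\sqrt{Nm}.
\]
Thus $\sqrt{\Delta_N/N}$ grows by at most $C\rho\sqrt m$ at each doubling, and $\Delta_{N_*}\le CN_*m\rho^2\log^2N_*$.

\emph{Step 5: many blocks.} For $|V|=N_*$, (\ref{info}) gives $\E_\theta H^2(R_V^{s,\theta},P_V^s)\le20m\rho\le80N_*m\rho^2$. By Lemma~\ref{l4}(c),
\[
\E_\theta\,\Delta(P_V^s\|Q_V^{s,\theta})\le CN_*m\rho^2\log^2N_*\qquad\text{for every }s .
\]
Apply Lemma~\ref{l4}(a) to the $t/N_*$ consecutive blocks. The starting states are weighted by their law under the white input, which does not depend on $\theta$. Averaging over $\theta$ proves the lemma.
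\end{IEEEproof}

\begin{theorem}\label{t1}
Under Assumption~\ref{a2}, for every $m\ge d$,
\[
\Loss(m)\ge c\,nd\Big(B^2+\frac{\sigma^2}{L}\sqrt{\frac Tm}\Big).
\]
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{l1}, only the second term needs proof. Put $\rho=c_0/(L\sqrt{mT})$ with a small absolute constant $c_0$. If $N_*>T$, then $L^{-1}\sqrt{T/m}=T\rho/c_0\le1/(2c_0)$, and Lemma~\ref{l1} suffices. So assume $N_*\le T$.

Let $w$ be the sum of $p=\lfloor d/2\rfloor$ independent random tones $\theta_l=(\omega_l,A_l)$. Since $d\le\sqrt{mT}$, we have $p\rho\le c_0/L$. The signal $w$ has period $N_*$ and $\mathcal N(0,p\rho)$ entries, and $B\geq1$. For small $c_0$ and each $l$, it follows that
\begin{equation}\label{rare}
\Pr(w\notin\mathcal W)\le2nTe^{-1/(2p\rho)}\le\tfrac18,\qquad
\Pr(\omega_l\text{ is repeated})\le16p\rho\le\tfrac18 .
\end{equation}

Fix a block $\{t+1,\dots,t+N_*\}\subset[1,T]$, where $t$ is a multiple of $N_*$. Let $W,\hat W,Y\in\R^{n\times N_*}$ collect $w,\hat w,y$ on this block. Let $\Phi_l$ be the matrix $\Phi$ of this block at frequency $\omega_l$, and put $\hat A_l=(2/N_*)\hat W\Phi_l$. We have $\Phi_l^\top\Phi_l=(N_*/2)I$, and distinct frequencies of $\Omega$ are orthogonal on the block. Bessel's inequality gives
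\begin{equation}\label{bessel}
\|W-\hat W\|_F^2\ge\frac{N_*}2\sum_{l:\ \omega_l\text{ not repeated}}\|A_l-\hat A_l\|_F^2 .
\end{equation}

Fix $l$ and condition on the other tones. Adding their signal to the input only changes the maps $F_{t'}$, so Lemma~\ref{l5} applies to $\theta_l$. Replace the conditional law $Q_t^{\theta_l}$ of $s_t$ by $P_t$. By Lemmas~\ref{l5} and~\ref{l4}(b), this changes the joint law of $(\theta_1,\dots,\theta_p,s_t,Y)$ in total variation by at most $C(Tm\rho^2L^2)^{1/2}=Cc_0\le1/8$.

Under the modified law, condition on $s_t$, $Y$, $\omega_l$ and the other tones. Then $\hat A_l$ is fixed, while $A_l$ has independent Gaussian entries of variance $\rho/(1+N_*\rho/2)\ge4\rho/5$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Also, $\Pr(\chi^2_{2n}\ge n)\ge1/2$. Hence $\|A_l-\hat A_l\|_F^2\ge4n\rho/5$ with probability at least $1/2$ under the modified law, and at least $3/8$ under the true one.

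By (\ref{rare}), with probability at least $1/8$ this event holds, $\omega_l$ is not repeated, and $w\in\mathcal W$. Now (\ref{bessel}) gives
\[
\E\big[1_{\{w\in\mathcal W\}}\|W-\hat W\|_F^2\big]\ge N_*pn\rho/20 .
\]
There are at least $T/(2N_*)$ blocks, so some $w\in\mathcal W$ has expected loss at least $Tpn\rho/40$. Since $p\ge d/3$, this is the claimed bound.
\end{IEEEproof}

\begin{remark}
Strong data processing is a standard tool in communication-constrained estimation \cite{BGMNW}, and the halving in Lemma~\ref{l5} resembles the analysis of pseudorandom generators for bounded space \cite{INW}. The role of the reference process is to make Lemma~\ref{l3}(b) available. When $n$ is large, the true data on a block of length $N_*$ are far from white, because the energy at frequency $\omega$, summed over the channels, reveals the tone. The reference process removes this excess energy, and the recursion shows that a small memory cannot notice the removal.
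\end{remark}

\section{Experience-replay observer with a multiresolution history stack}
We now construct an observer that matches Theorem~\ref{t1} up to powers of $L$. As in \cite{LVMS}, its stack holds windowed sums of past data. Here the windows have many lengths and frequencies, and an energy test in the spirit of \cite{BC} decides which sums are kept.

Let $q$ be the smallest power of two with $q\ge C_1L$, and put $r=q-1$. A quantity is called \emph{negligible} if it is at most $(q\Lambda)^Ce^{-q}$, with $C$ independent of $C_1$. We fix $C_1$ so large that the finitely many negligible bounds below are less than one. Let $N_0$ be a power of two with $q\le N_0\le\max(q,T)$. Put $N_j=2^jN_0$ and $\delta_j=50q/N_j$, and let $J\le2L$ be the least index with $N_J>T$.

A \emph{bin} is a pair $b=(j,\nu)$ with level $0\le j\le J$ and frequency $\nu\in(2\pi/N_j)\Z$ modulo $2\pi$. Its \emph{atoms} are the triples $\alpha=(j,\nu,k)$ with $k\in(N_j/q)\Z$. Define
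\[
\psi_\alpha(t)=(\mu N_j)^{-1/2}\,\gamma\Big(\frac{t-k}{N_j}\Big)e^{\ii\nu t},\qquad
\gamma(x)=\sin^r(\pi x)1_{[0,1]}(x),\qquad \mu=\frac{q}{4^{r}}\binom{2r}{r}\ge1 .
\]
The function $\psi_\alpha$ is supported in $k<t<k+N_j$. For a scalar or vector sequence $v$, write $\langle v,\psi\rangle=\sum_{t\in\Z}v_t\overline{\psi(t)}$. Part (a) of the next lemma is the tight frame construction of \cite{DGM}.

\begin{lem}\label{l6}
(a) $\|\psi_\alpha\|^2=1/q$. For every level $j$ and every sequence $v$, we have $v=\sum_{\alpha\text{ of level }j}\langle v,\psi_\alpha\rangle\psi_\alpha$.

(b) Let $\alpha=(j,\nu,k)$ and $|\omega-\nu|\ge\delta_j$. Then $|\langle v,\psi_\alpha\rangle|\le2N_je^{-r}$ if $v_t=e^{\ii\omega t}$, and also if $v=\psi_{\alpha'}$ for an atom $\alpha'$ of level $j-1$ and frequency $\omega$.
\end{lem}

\begin{IEEEproof}
(a) The function $\sin^{2r}(\pi x)$ is a trigonometric polynomial in $2\pi x$ of degree $r<q$. Hence $\sum_k\gamma((t-k)/N_j)^2=\mu$ for every $t$. Summing this identity over $N_j/q$ consecutive values of $t$ gives the norm. Discrete Fourier inversion in $\nu$, followed by summation over $k$, gives the expansion.

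(b) The derivative of $\gamma$ of order $r-1$ is Lipschitz, and $|\gamma^{(l)}|\le(\pi r)^l$ almost everywhere for $l\le r$. Let $h(t)$ be the window of $\alpha$, or the product of the two windows. By Leibniz's rule, the $r$th difference of $h$ is bounded by $(3\pi r/N_j)^r$. It is supported on at most $2N_j$ integers. Moreover, $|1-e^{\ii(\omega-\nu)}|\ge2\delta_j/\pi$. Summing by parts $r$ times bounds the inner product by $2N_j(3\pi^2/100)^r\le2N_je^{-r}$.
\end{IEEEproof}

Put $\vartheta=200L\big(1+\sqrt{nT/N_0}\big)$. The observer applies the following data selection rules at times $1,\dots,T$.
\begin{enumerate}
\item Every bin $b$ of level $0$ is \emph{active} from the beginning, with start time $\tau_b=0$.
\item An active bin $b$ of level $j$ has a counter, initially zero. Until it fires, it tests its atoms with $k\ge\tau_b$. The atom $\alpha$ is tested at time $k+N_j$ by adding $\|\langle y,\psi_\alpha\rangle\|^2-n/q$ to the counter. If the counter now exceeds $\vartheta$, the bin \emph{fires}, and this time is recorded as $\tau_b^*$. Otherwise $\alpha$ is \emph{discarded}.
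\item When a bin of level $j-1$ fires at time $t$, every inactive bin $b$ of level $j$ at frequency distance less than $\delta_j$ becomes active, with $\tau_b=t+N_j$.
\end{enumerate}
Put $\tau_b=\infty$ for a bin that is never activated, and $\tau_b^*=\infty$ for one that never fires. An atom of $b$ is \emph{watched} if $k\ge\tau_b$, or if $j=0$ and $-N_0<k<0$. It is \emph{passed on} if $k\ge\tau_b^*+4N_j$. The content of such an atom will be represented at the next level.

Define the operators and regressors
\[
X_jv=\sum_{\alpha\text{ of level }j,\ \text{passed on}}\langle v,\psi_\alpha\rangle\psi_\alpha,\qquad
\phi_\alpha=X_0X_1\cdots X_{j-1}\psi_\alpha\quad\text{for }\alpha=(j,\nu,k),
\]
with $\phi_\alpha=\psi_\alpha$ at level $0$. By Lemma~\ref{l6}(a), each $X_j$ is a contraction on $\ell^2(\Z)$. Also $X_J=0$, because no test at level $J$ occurs by time $T$. Since $N_0+\dots+N_{j-1}<N_j$, the regressor $\phi_\alpha$ is supported in $k-N_j<t<k+2N_j$.

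Let $\mathcal A$ be the set of atoms with $-2N_j<k<T+N_j$, omitting those of level $0$ with $k\le-N_0$. All other regressors vanish on $[1,T]$. An atom of $\mathcal A$ is \emph{retained} if it is watched, not passed on, and never discarded.

The \emph{history stack} $\mathcal H_t$ consists of the atoms of $\mathcal A$ with $k-N_j<t$ that are watched, not passed on, and not discarded before time $t$. Before reading $y_t$, the observer stores the active bins with their counters, start times and firing times. It also stores the sums
\begin{equation}\label{stack}
\sum_{1\le t'<t}y_{t'}\overline{\psi_\alpha(t')},\qquad\sum_{1\le t'<t}y_{t'}\phi_\alpha(t'),\qquad\alpha\in\mathcal H_t .
\end{equation}
After each update, the stored numbers are rounded to multiples of $\Lambda^{-C_2}$, where $C_2$ is a large absolute constant.

\begin{lem}\label{l7}
The set $\mathcal H_t$ and all values $\phi_\alpha(t')$ with $t'\le t$ are determined by the firings before time $t$. The sums (\ref{stack}) can be updated recursively. Each active bin has at most $6q$ atoms in $\mathcal H_t$ and at most $6q$ retained atoms.
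\end{lem}

\begin{IEEEproof}
An atom of level $j\geq1$ is watched exactly when its bin is activated by time $k-N_j$. An atom of any level is passed on exactly when its bin fires by time $k-4N_j$. If $k-N_j<t$, both questions are settled before time $t$. This proves the claim for $\mathcal H_t$.

Expand $\phi_\alpha(t')$ as a sum over chains of overlapping atoms of levels $0,\dots,j-1$. The atom of level $i$ in a chain has position $k_i<t'+N_0+\dots+N_{i-1}<t+N_i$. Whether it is passed on is therefore also settled before time $t$.

An atom enters the stack at time $\max(1,k-N_j+1)$, when both of its sums are still zero. Once it leaves, it never returns. So the sums can be updated recursively.

For the counts, first set aside the fewer than $q$ watched atoms with $k<0$. In a bin that has fired, the atoms in question satisfy $\tau_b^*-N_j\le k<\tau_b^*+4N_j$. In any other bin, those in $\mathcal H_t$ satisfy $t-N_j\le k<t+N_j$, and the retained ones satisfy $|k-T|<N_j$. Each of these ranges contains at most $5q$ atoms.
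\end{IEEEproof}

The next lemma takes the place of a rank condition. It shows that a few retained regressors represent the whole disturbance, apart from a part of small energy. Put $\bar B=B+3\sqrt L$ and $K=102\,dq^2(J+1)$.

\begin{lem}\label{l8}
For each $w\in\mathcal W$, the following hold together with probability at least $1-2\Lambda^{-3}$.

(a) $\|y_t\|_\infty\le\bar B$ for all $t\le T$.

(b) At most $N_0+49dqJ$ bins become active.

(c) There is a set $\mathcal K$ of at most $K$ retained atoms such that
\[
\sum_{t=1}^T\Big\|w_t-\sum_{\alpha\in\mathcal K}\langle w,\psi_\alpha\rangle\phi_\alpha(t)\Big\|^2\le CdL^3\vartheta .
\]
\end{lem}

\begin{IEEEproof}
By the Gaussian tail bound, (a) fails with probability at most $\Lambda^{-3}$. When (a) holds and $C_2$ is large, rounding changes each counter by at most one.

Consider a run of consecutive atoms of one bin, all with $0\le k\le T-N_j$. Summing over the run, put
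\[
\mathcal E=\sum\|\langle w,\psi_\alpha\rangle\|^2,\qquad \mathcal Z=\sum\big(\|\langle y,\psi_\alpha\rangle\|^2-n/q\big).
\]
Let $G$ be the real-linear map that sends $v\in\R^{nT}$ to its coefficients along the run. By Lemma~\ref{l6}(a), $\|G\|\le1$. Moreover, $\|G\|_F^2$ equals $n/q$ times the length of the run, so $\|G\|_F^2\le nT/N_0$.

By \cite[Lemma 1]{LM}, the bound $\big|\|G\xi\|^2-\|G\|_F^2\big|\le2\|G\|_F\sqrt x+2x$ fails with probability at most $2e^{-x}$. By the Gaussian tail bound, the same is true of $2|(Gw)^\top G\xi|\le2\sqrt{2x\mathcal E}\le\mathcal E/2+4x$. There are at most $2T^3\le\Lambda^3$ runs. Taking $x=7L$, we obtain with probability at least $1-\Lambda^{-3}$ that
\begin{equation}\label{conc}
|\mathcal Z-\mathcal E|\le\mathcal E/2+\vartheta/4\qquad\text{for all runs.}
\end{equation}
From now on, assume (a) and (\ref{conc}).

Call a bin $(j,\nu)$ \emph{resonant} if $|\nu-\omega_l|<\delta_j$ for some frequency in (\ref{tones}). Each level has at most $17dq$ resonant bins. By Lemma~\ref{l6}(b), the coefficients of $w$ in the other bins are negligible. By (\ref{conc}), these bins never fire. An active bin of level $j\ge1$ therefore lies within $\delta_j+\delta_{j-1}=3\delta_j$ of some $\omega_l$. There are at most $49dq$ such bins per level, which proves (b).

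For (c), telescope using $X_J=0$ and then apply Lemma~\ref{l6}(a). All sums are locally finite, and on $[1,T]$ we get
\begin{equation}\label{tele}
w=\sum_{j=0}^JX_0\cdots X_{j-1}(I-X_j)w=\sum_{\alpha\in\mathcal A,\ \text{not passed on}}\langle w,\psi_\alpha\rangle\phi_\alpha .
\end{equation}
The number of terms and the size of the coefficients are at most $(q\Lambda)^C$, and $\|\phi_\alpha\|\le1$. Hence the nonresonant bins contribute a negligible amount. Every remaining atom is unwatched, discarded or retained.

Let $\alpha=(j,\nu,k)\in\mathcal A$ be unwatched, so that $j\ge1$. Suppose that it overlaps in time a passed-on atom $(j-1,\nu',k')$ of a bin $b'$. Then $\tau_{b'}^*+2N_j\le k'<k+N_j$. If $|\nu-\nu'|<\delta_j$, rule 3 would give the bin of $\alpha$ a start time of at most $\tau_{b'}^*+N_j<k$, and $\alpha$ would be watched. So $|\nu-\nu'|\ge\delta_j$. By Lemma~\ref{l6}(b), $\|X_{j-1}\psi_\alpha\|$ is negligible, and so is the total contribution of the unwatched atoms.

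The discarded atoms of a bin form a run at whose end the counter is at most $\vartheta$. By (\ref{conc}), this run has $\mathcal E\le2(\vartheta+1+\vartheta/4)\le3\vartheta$. The synthesis map of each level and the operators $X_i$ are contractions. The discarded atoms of the resonant bins therefore contribute to (\ref{tele}) a sequence of norm at most $(J+1)\sqrt{51dq\vartheta}$.

Let $\mathcal K$ be the set of retained atoms in resonant bins. By Lemma~\ref{l7}, $|\mathcal K|\le(J+1)\cdot17dq\cdot6q=K$. This proves (c).
\end{IEEEproof}

The set $\mathcal K$ is known only in hindsight. The observer therefore replays the stack against all sparse models, using exponential weights with clipping \cite{CL,Ger}.

Let $\Theta$ be the set of vectors $\beta\in\mathbb C^{\mathcal A}$ with at most $K$ nonzero entries, whose real and imaginary parts are multiples of $1/(K\Lambda)$ of modulus at most $2B\sqrt{N_J}$. Then $\log|\Theta|\le CKL\le CdL^4$. Put $h_\beta(t)=\mathrm{Re}\sum_\alpha\beta_\alpha\phi_\alpha(t)$. Let $\Theta_t$ consist of those $\beta\in\Theta$ that vanish at every atom outside $\mathcal H_t$ with $k-N_j<t$. The sets $\Theta_t$ decrease with $t$, and they contain every $\beta\in\Theta$ supported on retained atoms.

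The estimate in channel $i$ is
\begin{equation}\label{obs}
\hat w_{t,i}=\sum_{\beta\in\Theta_t}\pi_{t,i}(\beta)\,\mathrm{clip}\big(h_\beta(t)\big),\qquad
\pi_{t,i}(\beta)\propto\exp\Big(-\frac1{8\bar B^2}\sum_{1\le t'<t}\big(y_{t',i}-h_\beta(t')\big)^2\Big),
\end{equation}
where $\mathrm{clip}$ is the projection onto $[-\bar B,\bar B]$ and the weights sum to one over $\Theta_t$.

This estimate can be computed from the memory. For $\beta\in\Theta_t$, only atoms of $\mathcal H_t$ contribute to $h_\beta$ up to time $t$. When the square is expanded, $\sum y_{t',i}^2$ cancels in the normalization. The cross term is a combination of the sums (\ref{stack}), and $\sum h_\beta(t')^2$ is determined by the firing times.

\begin{theorem}\label{t2}
Under Assumption~\ref{a2}, if $m\ge CndL^4$, then
\[
\Loss(m)\le C\,ndL^5\Big(B^2+\sigma^2\sqrt{\frac Tm}\Big).
\]
The bound is achieved by the deterministic observer (\ref{obs}), computed from the rounded sums, with the window length $N_0$ and the stopping rule given in the proof.
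\end{theorem}

\begin{IEEEproof}
Let the observer stop, and output zero from then on, as soon as condition (a) or (b) of Lemma~\ref{l8} is violated. Until then each stored number needs $O(L)$ bits. By Lemma~\ref{l7}, the memory used is at most $C_3nL^2(N_0+dL^2)$ for an absolute constant $C_3$. Choose $N_0$ as the largest power of two that does not exceed
\[
\min\big\{m/(2C_3nL^2),\ \max(q,T)\big\}.
\]
For $m\ge CndL^4$, we have $N_0\ge q$, and the observer fits in $m$ bits.

To bound the loss, we analyze the observer without the stopping rule. Let $\hat w$ denote (\ref{obs}) evaluated with exact sums and the actual firing times. On the event of Lemma~\ref{l8}, and for large $C_2$, rounding changes each log-weight by at most $\Lambda^{-4}$. The total squared change in the estimates is then at most $C$.

Fix a channel and omit its index. Let $Z_t$ be the sum of the unnormalized weights in (\ref{obs}), with $\Theta_{T+1}=\Theta_T$. Suppose that $|y_t|\le\bar B$ for all $t$. Then clipping does not increase the distance to $y_t$, and $z\mapsto\exp(-(y_t-z)^2/(8\bar B^2))$ is concave on $[-\bar B,\bar B]$. Since $\Theta_{t+1}\subset\Theta_t$, Jensen's inequality gives
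\[
Z_{t+1}\le Z_t\exp\big(-(y_t-\hat w_t)^2/(8\bar B^2)\big).
\]
As $Z_1\le|\Theta|$, every $\beta\in\Theta_T$ satisfies
\begin{equation}\label{ew}
\sum_t(y_t-\hat w_t)^2\le\sum_t\big(y_t-h_\beta(t)\big)^2+8\bar B^2\log|\Theta| .
\end{equation}

If $v_t$ is determined by the data before time $t$, then $\exp(\frac12\sum\xi_tv_t-\frac18\sum v_t^2)$ has mean one. Hence $2\sum\xi_tv_t\le\frac12\sum v_t^2+4x$ with probability at least $1-e^{-x}$. By Lemma~\ref{l7}, this applies to $v=\hat w-w$, and to $v=w-h_\beta$ for each $\beta$ in the deterministic set $\Theta$. With $x=3L+\log(n|\Theta|+n)$, all these inequalities hold in all channels with probability at least $1-\Lambda^{-3}$. Substituting $y=w+\xi$ in (\ref{ew}) then gives
\[
\sum_t(w_t-\hat w_t)^2\le3\sum_t\big(w_t-h_\beta(t)\big)^2+C\bar B^2dL^4\qquad\text{for all }\beta\in\Theta_T .
\]

In each channel, choose $\beta$ by rounding the coefficients in Lemma~\ref{l8}(c) to the grid. They have modulus at most $B\sqrt{N_J}$ and belong to retained atoms, so $\beta\in\Theta_T$. The rounding changes $h_\beta$ by at most $1/\Lambda$ in norm. Summing over the channels, we find that with probability at least $1-3\Lambda^{-3}$ the observer does not stop and has loss at most
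\[
CdL^3\vartheta+Cn\bar B^2dL^4 .
\]
Here $\bar B^2\le CLB^2$, and the choice of $N_0$ gives $\vartheta\le CL\big(\sqrt n+nL\sqrt{T/m}\big)$. On the remaining event the loss is at most $4nT\bar B^2$, which adds at most $C$ to the expectation.
\end{IEEEproof}

\begin{remark}
The observer never identifies $S$. Modes that are weak, absent or too close to be resolved need no separate treatment. Only the information carried between samples is counted as memory. Direct evaluation of (\ref{obs}) takes $\exp(O(dL^4))$ operations per step.
\end{remark}

\section{Control law design and regret analysis}
The bounds for observers now give the main result for the closed loop.

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1} and~\ref{a2}, the system (\ref{plant}) with the disturbance (\ref{exo}) has the following properties.

(a) For every $m$,
\[
\Reg(m)\ge c\,nd\Big(B^2+\frac{\sigma^2}{L}\sqrt{\frac{T}{m+d+nL}}\Big).
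\]

(b) If $m\ge CndL^4$, then (\ref{law}) holds. The control law (\ref{ctrl}) with the observer of Theorem~\ref{t2} achieves the upper bound.

(c) If $m+C_0nL\le nd/4$, then $nB^2T/16\le\Reg(m)\le nB^2T$.
\end{theorem}

\begin{IEEEproof}
The function $\Loss$ is nonincreasing, so Lemma~\ref{l2} gives $\Reg(m)\ge\frac14\Loss(m+d+C_0nL)$. Theorem~\ref{t1} then proves (a). For $m\ge CndL^4$ we have $d+nL\le m$, so (a) gives the lower bound in (\ref{law}). The upper bound follows from Lemma~\ref{l2} and Theorem~\ref{t2}. In (c), the lower bound follows from Lemmas~\ref{l1} and~\ref{l2}, and the upper bound from (\ref{ctrl}) with $\hat w=0$.
\end{IEEEproof}

\begin{remark}
Fix $n,d,B,\sigma$. An adaptive law with a fixed number of registers of $O(\log T)$ bits has worst-case regret at least of order $\sqrt T/\log^{3/2}T$. This covers such implementations of gradient laws, recursive least squares, adaptive notch filters, and experience replay with a stack of fixed size, whatever the gains and the data selection rule. Polylogarithmic regret is achievable if and only if $m\ge T/\mathrm{polylog}(T)$. These are minimax statements: the hardest disturbance depends on $T$ and $m$.
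\end{remark}

Next, suppose that only a noisy output is measured. Let the regulated output be
\begin{equation}\label{lin}
z_t=\sum_{l=0}^{t-1}G_lu_{t-l}+w_t\in\R^n .
\end{equation}
When it chooses $u_t$ for $t\geq2$, the controller reads $z_{t-1}+\sigma\xi_{t-1}$ in place of a state.

\begin{assump}\label{a3}
The sequence $(G_l)$ is the known impulse response of a finite-dimensional, exponentially stable system, and $G(\zeta)=\sum_lG_l\zeta^l$ has full row rank for $|\zeta|=1$.
\end{assump}

On the unit circle, the right inverse $G^*(GG^*)^{-1}=\sum_{l\in\Z}\Gamma_l\zeta^l$ is real analytic, so its coefficients decay exponentially. Fix $U\ge\sqrt n\sum_l\|\Gamma_l\|$. Let $\Reg_G(m)$ be the minimax value of $\E\sum_{t\le T}\|z_t\|^2$ over $w\in\mathcal W$ and over $m$-bit controllers with $\|u_t\|\le UB$.

\begin{theorem}\label{t4}
Under Assumptions~\ref{a2} and~\ref{a3}, there are constants $c,C>0$, depending only on $G$ and $U$, such that for $m\ge CdL^5$,
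\[
c\,d\Big(B^2+\frac{\sigma^2}{L}\sqrt{\frac Tm}\Big)\le\Reg_G(m)\le C\,dL^7\Big(B^2+\sigma^2\sqrt{\frac Tm}\Big).
\]
\end{theorem}

\begin{IEEEproof}
In this proof the constants depend on $G$ and $U$. Put $v_t=z_t-w_t$. The plant is stable and the inputs are bounded. A rounded state-space realization with $CL$ bits therefore computes from the inputs a value $[v_t]$ with $\|[v_t]-v_t\|\le\sigma\Lambda^{-3}$.

For the lower bound, let an observer simulate the controller and this realization. It feeds $[v_t]+y_t$ to the controller and outputs $-[v_t]$ clipped to $[-B,B]^n$. The comparison in the proof of Lemma~\ref{l2}, now without a stopping rule, gives $\Loss(m+CL)\le4\Reg_G(m)$. Apply Theorem~\ref{t1}.

For the upper bound, choose an integer $1\le h\le CL$ with $B\sum_{|l|\ge h}\|\Gamma_l\|\le\sigma\Lambda^{-3}$. The controller subtracts $[v_t]$ from its measurement. As in Lemma~\ref{l2}, the resulting sequence is within $C\sqrt T\Lambda^{-3}$ of $(w_t+\sigma\xi_t)_{t\le T}$ in total variation. This changes the expected loss of any estimate clipped to $[-B,B]^n$ by at most $C\sigma^2$.

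Run one observer of Theorem~\ref{t2}, with horizon $T$ and $\lfloor m/(2h)\rfloor$ bits, on each residue class of times modulo $h$. Each subsampled disturbance is generated by $S^h$ and lies in $\mathcal W$. Clip the estimates to $[-B,B]^n$ and round them toward zero with mesh $\sigma\Lambda^{-3}$. Set $\hat w_t=0$ for $t\le h$ and for $t>T$. Then $\hat w_t$ depends only on measurements up to time $t-h$, and
\[
\E\sum_{t=1}^T\|w_t-\hat w_t\|^2\le C\,hdL^5\Big(B^2+\sigma^2\sqrt{hT/m}\Big).
\]
Apply the input
\[
u_t=-\sum_{|l|<h}\Gamma_l\hat w_{t-l}.
\]
It uses only measurements before time $t$, vanishes for $t\le1$, and satisfies $\|u_t\|\le UB$. By the choice of $h$, we have $\|z_t-(w_t-\hat w_t)\|\le C\sigma\Lambda^{-3}$. The realization and the $2h$ buffered estimates need $CL^2\le m/2$ bits. Since $h^{3/2}L^5\le CL^7$, the upper bound follows.
\end{IEEEproof}

\section{Examples}
The following two examples are analytical. No numerical simulation is reported.

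Example 1: Add process noise to the planar system of \cite[Example 1]{LVMS}:
\[
dx=\big(f(x)+u+\varepsilon\big)\,dt+\sigma_0\,dW,\qquad
f(x)=\begin{bmatrix}1&1\\-1&1\end{bmatrix}x-\|x\|^2x .
\]
Here $W$ is a standard Wiener process, and $\varepsilon$ has a known bound and solves an unknown planar linear equation with imaginary eigenvalues. Let an inner loop apply $u=-f(x)+\dot x^{\rm ref}+v$, where a digital controller holds $v$ constant over periods of length $h$. The sampled error satisfies exactly
\[
e_t=e_{t-1}+hv_t+w_t+\sigma_0\sqrt h\,\xi_t,
\]
where $w_t$ is the integral of $\varepsilon$ over period $t$. This has the form (\ref{plant}) with $n=d=2$. The tones in the proof of Theorem~\ref{t1} have frequencies in $(0,\pi)$ and almost surely invertible amplitude matrices, so they arise in this way. For fixed $0<a<1$ and $m=T^a$, the minimax regret at the sampling instants is therefore $T^{(1-a)/2}$ up to logarithmic factors.

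Example 2: Consider noise cancellation through the delayed, nonminimum-phase path
\[
z_t=u_{t-1}-2u_{t-2}+w_t,
\]
with a noisy microphone and $B=\sigma$. Since $G(\zeta)=\zeta(1-2\zeta)$ has no zero on the unit circle, Theorem~\ref{t4} applies when $m\ge CdL^5$. For small $\epsilon$, the horizon needed to guarantee an average residual power of at most $\epsilon\sigma^2$ is, up to logarithmic factors,
\[
\frac d\epsilon+\frac{d^2}{m\epsilon^2}.
\]
The rejection time is thus inversely proportional to the memory until $m$ reaches about $d/\epsilon$. Beyond that point, more memory gains at most logarithmic factors.

\section{Conclusion}
For known, fully actuated, discrete-time plants in Gaussian noise, the minimax regret of rejecting a bounded unknown-exosystem disturbance with $m\ge CndL^4$ bits is $nd(B^2+\sigma^2\sqrt{T/m})$ up to logarithmic factors. A multiresolution history stack attains this rate without a rank condition, and no other use of the same memory improves on it by more than such factors. The same dependence on $d$, $T$ and $m$ holds for stable linear plants under Assumption~\ref{a3}, with bounded inputs and noisy output feedback. The exact logarithmic factors, a computationally efficient observer with the same guarantee, and output feedback for nonlinear plants remain open.

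\begin{thebibliography}{99}
\bibitem{FW} B.~A. Francis and W.~M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol.~12, 1976.
\bibitem{BD} M.~Bodson and S.~C. Douglas, ``Adaptive algorithms for the rejection of sinusoidal disturbances with unknown frequency,'' \emph{Automatica}, vol.~33, 1997.
\bibitem{SIM} A.~Serrani, A.~Isidori, and L.~Marconi, ``Semi-global nonlinear output regulation with adaptive internal model,'' \emph{IEEE Trans. Autom. Control}, vol.~46, 2001.
\bibitem{HH} C.~He and J.~Huang, ``A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances,'' arXiv:2601.09471, 2026.
\bibitem{LVMS} Z.~Li, A.~Vahidi-Moghaddam, H.~Modares, and J.~Sun, ``Adaptive finite-time disturbance rejection for nonlinear systems using an experience-replay based disturbance observer,'' arXiv:2007.14565, 2020.
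\bibitem{CJ} G.~Chowdhary and E.~Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE CDC}, 2010.
\bibitem{LW} B.~Li and G.~Weiss, ``Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise,'' arXiv:2611.12768, 2026.
\bibitem{HJNO} Z.~Harchaoui, A.~Juditsky, A.~Nemirovski, and D.~Ostrovsky, ``Adaptive recovery of signals by convex optimization,'' in \emph{Proc. COLT}, 2015.
\bibitem{Ost} D.~M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383, 2024.
\bibitem{BC} P.~R. Brady and T.~Creighton, ``Searching for periodic sources with LIGO. II. Hierarchical searches,'' \emph{Phys. Rev. D}, vol.~61, 2000.
\bibitem{Sha} O.~Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' in \emph{Proc. NIPS}, 2014, arXiv:1311.3494.
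\bibitem{DS} Y.~Dagan and O.~Shamir, ``Detecting correlations with little memory and communication,'' in \emph{Proc. COLT}, 2018, arXiv:1803.01420.
\bibitem{GHPS} S.~Garg, J.~Hastings, C.~Pabbaraju, and V.~Sharan, ``A unified approach to memory-sample tradeoffs for detecting planted structures,'' arXiv:2603.00770, 2026.
\bibitem{SWXZ} V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou, ``Memory bounds for the experts problem,'' in \emph{Proc. STOC}, 2022.
\bibitem{EC} E.~Erkip and T.~M. Cover, ``The efficiency of investment information,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014, ch.~5.
\bibitem{CC} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.
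\bibitem{Leh} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol.~49, 2013.
\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{BDKPR} J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis, and L.~Rey-Bellet, ``$(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\bibitem{Jay} T.~S. Jayram, ``Hellinger strikes back: A note on the multi-party information complexity of AND,'' in \emph{Proc. APPROX-RANDOM}, 2009.
\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{Proc. STOC}, 2016.
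\bibitem{INW} R.~Impagliazzo, N.~Nisan, and A.~Wigderson, ``Pseudorandomness for network algorithms,'' in \emph{Proc. STOC}, 1994.
\bibitem{DGM} I.~Daubechies, A.~Grossmann, and Y.~Meyer, ``Painless nonorthogonal expansions,'' \emph{J. Math. Phys.}, vol.~27, 1986.
\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{Ger} S.~Gerchinovitz, ``Sparsity regret bounds for individual sequences in online linear regression,'' \emph{J. Mach. Learn. Res.}, vol.~14, 2013.
\end{thebibliography}

\end{document}
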